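\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\lb}{\lambda}
\newcommand{\blb}{\boldsymbol{\lambda}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\tl}{\widetilde{l}}
\newcommand{\tL}{\widetilde{L}}
\newcommand{\tbl}{\widetilde{\mathbf{l}}}
\newcommand{\hs}{\widehat{s}}
\newcommand{\psR}{\overline{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}

\title{Experts with Lower-Bounded Loss Feedback:\\ Tight Regret for Every Slack Envelope}
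\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the experts problem with lower-bounded loss feedback, the learner observes the loss of the expert it chose and a lower bound on every other loss. Gofer and Gilboa bounded the regret using the Euclidean norm of the slacks between losses and lower bounds, and asked for regret lower bounds under more detailed constraints. We allow a separate cap on the slack of every expert on every round, and on the range of the lower bounds on every round. For every such envelope we determine the minimax regret up to universal constants. The Euclidean norm gives way to a trimmed norm, which may be polynomially smaller and carries no logarithmic factor. In particular, we obtain the minimax regret for every schedule of freely observed experts. We then consider a learner that is told only a bound on the trimmed norm. With $N$ experts, the worst-case price of this ignorance is a factor of $\Theta(\log N/\log\log N)$ against oblivious adversaries and $\Theta(\log N)$ against adaptive ones.
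\end{abstract}

\section{Introduction}\label{sec:intro}
Prediction with expert advice is a repeated game with $N\ge2$ experts and $T$ rounds. On round $t$ an adversary sets a loss vector $\bl_t=(l_{1,t},\dots,l_{N,t})$. The learner $A$, without seeing it, draws an expert $I_t$ and pays $l_{I_t,t}$. If $L_{A,T}$ and $L_{i,T}$ are the total losses of the learner and of expert $i$, the \textit{regret} is $R_{A,T}=L_{A,T}-\min_iL_{i,T}$. Unless we say otherwise, the adversary is \textit{oblivious}, meaning that it fixes all its choices in advance. Against an \textit{adaptive} adversary, which may react to past play, we use the \textit{pseudo-regret} $\psR_{A,T}=\E L_{A,T}-\min_i\E L_{i,T}$.

For losses in $[0,1]$ and large $T$, the optimal expected regret is $\Theta(\sqrt{T\log N})$ if all of $\bl_t$ is revealed after each round \citep[see][]{CBL}. It is $\Theta(\sqrt{NT})$ in the \textit{bandit} setting, where only $l_{I_t,t}$ is revealed \citep{Auer02,AB10}.

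\citet{GG20} placed both settings in one model. After round $t$ the learner sees $l_{I_t,t}$ together with a vector $\blb_t$ satisfying $\lb_{i,t}\le l_{i,t}$ for all $i$. The difference $s_{i,t}=l_{i,t}-\lb_{i,t}$ is called the \textit{slack}. Writing $d(\bx)=\max_ix_i-\min_ix_i$, their algorithm Exp3.LB, suitably tuned, has expected regret
\begin{equation}\label{eq:GG}
O\left(\sqrt{\Big(\sum\nolimits_td(\blb_t)^2+\sum\nolimits_{i,t}s_{i,t}^2\Big)\log N}\right).
\end{equation}
If only the two sums in \eqref{eq:GG} are prescribed, the bound is tight up to logarithmic factors, because the adversary can fall back on a pure full-information game or a pure bandit game. They left open whether more detailed constraints admit matching lower bounds or call for better upper bounds \citep[Sections 6 and 8]{GG20}.

\subsection{A Refined Model}
An \textit{envelope} $(\delta,\sigma)$ consists of arbitrary non-negative numbers $\delta_t$ and $\sigma_{i,t}$. A sequence of losses and lower bounds, or \textit{instance}, \textit{fits} the envelope if
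$$d(\blb_t)\le\delta_t\quad\text{and}\quad0\le s_{i,t}\le\sigma_{i,t}\quad\text{for all }i,t\;.$$
The minimax regret is $R^*(\delta,\sigma)=\inf_A\sup\E R_{A,T}$, where the learner knows the envelope and the supremum is over the instances that fit it.

An envelope records which experts are poorly observed and when. This information is lost in \eqref{eq:GG}. For example, \eqref{eq:GG} does not distinguish between a few sensors that are never monitored and many sensors that each go briefly unmonitored.

\subsection{Summary of Results}
Let $a_{i,t}=\min\{\sigma_{i,t},\,\delta_t+\min_j\sigma_{j,t}\}$, which is simply $\sigma_{i,t}$ whenever $\sigma_{i,t}\le\delta_t$. Define
\begin{align}
F&=\min_{H\subseteq[T]}\left\{\sum_{t\in H}\delta_t+\sqrt{\log N\sum_{t\notin H}\delta_t^2}\right\},\label{eq:F}\\
\rho&=\min_{B\subseteq[N]\times[T]}\left\{\max_i\sum_{t:(i,t)\in B}a_{i,t}+\sqrt{\sum_{(i,t)\notin B}a_{i,t}\sigma_{i,t}}\right\}.\label{eq:rho}
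\end{align}
We call $\rho$ the \textit{trimmed norm}. The entries in $B$ are removed from the Euclidean term, and only the expert with the largest removed total is paid for. Our first result (Theorems~\ref{thm:upper} and~\ref{thm:lower}) is that for every $N$, every $T$ and every envelope,
$$\tfrac1{71}(F+\rho)\le R^*(\delta,\sigma)\le8(F+\rho)\;.$$

A special case is the variable subset scenario of \citet{GG20}. There, losses lie in $[0,1]$ and those of a set $S_t$ of experts are revealed on round $t$. If the schedule is known and expert $i$ is missing from $n_i$ of the sets, the minimax regret is
\begin{equation}\label{eq:subsets}
\Theta\left(\min\big\{T,\sqrt{T\log N}\big\}+\min_{h\in\{0,1,2,\dots\}}\Big\{h+\sqrt{\textstyle\sum_i(n_i-h)_+}\Big\}\right).
\end{equation}
Bound \eqref{eq:GG} corresponds to the choice $h=0$ with an additional factor of $\sqrt{\log N}$. It can exceed $T$ when the true rate is $\sqrt{T\log T}$.

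Our second result concerns learners that do not know the envelope. Let $\rho(s)$ denote \eqref{eq:rho} with $a_{i,t}=\sigma_{i,t}=s_{i,t}$. For $r\ge\sqrt{T\log N}$, let $\cI(T,r)$ be the class of instances with $0\le\lb_{i,t}\le l_{i,t}\le1$ and $\rho(s)\le r$. Each of them fits an envelope with minimax regret $O(r)$, namely $\delta\equiv1$, $\sigma=s$. The worst-case price of knowing only $r$ is therefore measured by
$$\Pi(N)=\sup_{T\ge1,\ r\ge\sqrt{T\log N}}\ \frac1r\,\inf_A\sup_{\cI(T,r)}\E R_{A,T}\;.$$
Define $\Pi_{ad}(N)$ in the same way, using the pseudo-regret against adaptive adversaries that always produce an instance in $\cI(T,r)$. We prove (Theorems~\ref{thm:record}, \ref{thm:window} and~\ref{thm:price}) that
$$\Pi(N)=\Theta\left(\frac{\log N}{\log\log N}\right),\qquad\Pi_{ad}(N)=\Theta(\log N)\;.$$
Thus the trimmed norm can replace the Euclidean norm in \eqref{eq:GG} even when the envelope is unknown, but the factor $\sqrt{\log N}$ must then grow.

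\subsection{Related Work}
The closest lower bound we know of is due to \citet{CS17}. In their bandit model, an interval of radius $\varepsilon_i$ containing the loss of expert $i$ is announced before the choice. They prove a bound of $\Omega((T\sum_i\varepsilon_i^2)^{1/2})$ when the radii are constant in time and every non-zero $\varepsilon_i^2$ is at least $(2/T)\sum_j\varepsilon_j^2$. Theorem~\ref{thm:lower} needs neither kind of restriction, and trimming is what appears once they are dropped. Their algorithm diverts play from experts known to be bad to a safer one, and we use a randomized form of this device. \citet{KP16} give related lower bounds for sparse losses.

The variable subset scenario is an instance of graph-structured feedback \citep{MS11,Alon17}. For that model, \citet{Eldowa23} sharpened the logarithmic factor in terms of the independence number. \citet{CHZ23} found the exact order for a fixed union of cliques and long horizons, and \citet{KC23} treated a fixed graph at all horizons, up to logarithmic factors. Formula \eqref{eq:subsets} covers a narrower family of graphs, but it holds up to constants for each individual time-varying sequence and each horizon.

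\citet{Asi26} recently showed that, with full information, regret $\widetilde O(\sqrt T)$ is attainable while following only $\mathrm{polylog}(N,T)$ distinct experts. Running their algorithm on the lower bounds gives regret $\widetilde O(\sqrt T+C)$ if every expert has total slack at most $C$. Theorem~\ref{thm:record} gives $O(\sqrt{T\log N}+C\log N)$ in this case and also handles untrimmed slack. Theorem~\ref{thm:window} shares a principle with their work: a learner can profit from experts that catch up with the leader, provided random thresholds decide when it starts following them.

Several of our tools are standard. The sum of the Tsallis and Shannon regularizers was used by \citet{ZS20}, and surcharges that cancel variance terms by \citet{HK10} and \citet{SL14}. Lower bounds built on a reference environment with costly exploration appear in \citet{Lat15}. Expressions such as \eqref{eq:F} are interpolation functionals, whose link to Rademacher sums is due to \citet{MS90}.

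\subsection{Outline}
Section~\ref{sec:notation} fixes notation. Sections~\ref{sec:known} and~\ref{sec:lower} prove the upper and lower bounds for a known envelope, and Section~\ref{sec:special} specializes them. Sections~\ref{sec:unknown} and~\ref{sec:price} prove the upper and lower bounds for an unknown envelope. Section~\ref{sec:conclusion} lists open questions, and the appendix proves three auxiliary lemmas.

\section{Miscellaneous Notation}\label{sec:notation}
We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The probability simplex is $\Delta_N$, with vertices $\mathbf e_1,\dots,\mathbf e_N$, and $\Ind{\cdot}$ is an indicator. Logarithms are natural and $0/0=0$. The expectation $\E_t$ conditions on everything determined before the learner's draws on round $t$, including $\bl_t$ and $\blb_t$.

Subtracting $\min_i\lb_{i,t}$ from all losses and lower bounds of round $t$ changes neither the slacks nor the regret. Our algorithms do this implicitly, so in upper bounds we assume $0\le\lb_{i,t}\le d(\blb_t)$.

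\section{Best Experts with a Known Envelope}\label{sec:known}
Fix sets $H$ and $B$ that attain the minima in \eqref{eq:F} and \eqref{eq:rho}, and let
$$C=\max_i\sum_{t:(i,t)\in B}a_{i,t}\;,\quad v_{i,t}=a_{i,t}\sigma_{i,t}\Ind{(i,t)\notin B}\;,\quad V_i=\sum_tv_{i,t}\;,\quad V=\sum_iV_i\;,$$
so that $\rho=C+\sqrt V$. Each expert receives a regularizer and a sequence of surcharges,
$$\psi_i(x)=\frac{x\log x}\eta-4\sqrt{V_ix}\;,\qquad c_{i,t}=a_{i,t}\Ind{(i,t)\in B}+\frac{2v_{i,t}\sqrt V}{V_i}\;.$$
The first part of the surcharge stands in for trimmed slacks, which are never estimated. The second part pays for the variance of estimating the other slacks. For every expert $k$,
\begin{equation}\label{eq:surcharge}
\sum_tc_{k,t}\le C+2\sqrt V\;.
\end{equation}

\begin{algorithm}[ht]
\textbf{Parameters:} An envelope $(\delta,\sigma)$ and $\eta>0$.\\
For each round $t=1,\dots,T$
\begin{enumerate}
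\item Let $\bp_t$ minimize $\bp\cdot\big(\sum_{\tau<t}\tbl_\tau+\sum_{\tau\le t}\bc_\tau\big)+\sum_i\psi_i(p_i)$ over $\Delta_N$.
\item Let $\eta_{i,t}=\big(1/\eta+\sqrt{V_i/p_{i,t}}\big)^{-1}$ and
$$x_{i,t}=\begin{cases}0&\text{if }a_{i,t}=\sigma_{i,t},\\
2\eta_{i,t}\sigma_{i,t}/p_{i,t}&\text{if }a_{i,t}<\sigma_{i,t},\ (i,t)\notin B,\text{ and }4\eta_{i,t}\sigma_{i,t}\le p_{i,t},\\
1&\text{otherwise.}\end{cases}$$
\item Draw $J_t$ from $\bp_t$. With probability $x_{J_t,t}$, \textit{divert} to an expert $I_t\in\arg\min_j\sigma_{j,t}$.\\ Otherwise play $I_t=J_t$.
\item Set $\hs_{i,t}=s_{i,t}/(p_{i,t}(1-x_{i,t}))$ if $i=J_t$, $(i,t)\notin B$, and play was not diverted.\\ Otherwise set $\hs_{i,t}=0$. Let $\tl_{i,t}=\lb_{i,t}\Ind{t\notin H}+\hs_{i,t}$.
\end{enumerate}
\caption{FTRL.LB}
\end{algorithm}

\begin{theorem}\label{thm:upper}
On every instance that fits the envelope,
$$\E R_{FTRL.LB,T}\le\sum_{t\in H}\delta_t+\frac{\log N}\eta+\eta\sum_{t\notin H}\delta_t^2+C+8\sqrt V\;.$$
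Taking the infimum over $\eta$ gives $R^*(\delta,\sigma)\le2F+8\rho$.
\end{theorem}
\begin{proof}
We have $1/\psi_i''(p_{i,t})=p_{i,t}\eta_{i,t}$, $\eta_{i,t}\le\eta$, and $\frac12\tl_{i,t}^2\le\delta_t^2\Ind{t\notin H}+\hs_{i,t}^2$. By the Cauchy--Schwarz inequality, $\sum_i\psi_i(p_i)$ lies between $-\eta^{-1}\log N-4\sqrt V$ and $0$ on $\Delta_N$. Lemma~\ref{lem:ftrl} therefore gives, for every $k$,
\begin{equation}\label{eq:ftrl}
\sum_t(\bp_t-\mathbf e_k)\cdot(\tbl_t+\bc_t)\le\frac{\log N}\eta+4\sqrt V+\eta\sum_{t\notin H}\delta_t^2+\sum_{i,t}p_{i,t}\eta_{i,t}\hs_{i,t}^2\;.
\end{equation}
Play is diverted from expert $i$ only if $a_{i,t}=\delta_t+\min_j\sigma_{j,t}$, and then the loss incurred is at most $\lb_{i,t}+a_{i,t}$. Hence
\begin{equation}\label{eq:play}
\E_tl_{I_t,t}\le\bp_t\cdot\blb_t+\sum_ip_{i,t}\big((1-x_{i,t})s_{i,t}+x_{i,t}a_{i,t}\big)\;.
\end{equation}
Fix $(i,t)$, drop these indices except in $\eta_{i,t}$, and consider
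$$e=p\big((1-x)s+xa\big)-p\,\E_t\hs+p\,\eta_{i,t}\E_t\hs^2\;.$$
We claim that $e\le pc+2v/\sqrt V$. If $(i,t)\in B$, then $\hs=0$, and either $x=1$ or $s\le\sigma=a$. Thus $e\le pa=pc$. If $(i,t)\notin B$, we follow the three cases of step 2.
\begin{itemize}
\item In the first case, $e=\eta_{i,t}s^2\le\eta_{i,t}v$.
\item In the second case $x\le1/2$, so
$$e=px(a-s)+\frac{\eta_{i,t}s^2}{1-x}\le2\eta_{i,t}(\sigma a-\sigma s+s^2)\le2\eta_{i,t}v\;.$$
\item In the third case $p<4\eta_{i,t}\sigma$, so $e=pa\le4\eta_{i,t}v$.
\end{itemize}
This proves the claim if $v=0$. If $v>0$, the claim follows from the AM--GM inequality, since
$$4\eta_{i,t}v\le4v\sqrt{\frac p{V_i}}\le2v\left(\frac{p\sqrt V}{V_i}+\frac1{\sqrt V}\right)=pc+\frac{2v}{\sqrt V}\;.$$
Substituting the claim into \eqref{eq:play} and summing over $t$, we obtain
$$\E L_{FTRL.LB,T}\le\sum_{t\in H}\delta_t+2\sqrt V+\E\Big[\sum_t\bp_t\cdot(\tbl_t+\bc_t)-\sum_{i,t}p_{i,t}\eta_{i,t}\hs_{i,t}^2\Big]\;.$$
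The theorem follows from \eqref{eq:ftrl}, \eqref{eq:surcharge}, and $\E\tl_{k,t}\le l_{k,t}$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
We now show that no envelope allows more than a constant-factor improvement. In the main construction, the lower bounds equalize the expected losses. Each candidate for best expert is assigned the same total advantage, spread over the rounds where it is hardest to detect. Testing a candidate that turns out not to be best then costs regret in proportion to its untrimmed variance.

\begin{theorem}\label{thm:lower}
For every envelope, $R^*(\delta,\sigma)\ge\max\{F/7,\ \rho/64\}\ge(F+\rho)/71$.
\end{theorem}
\begin{proof}
It suffices to give, for each learner, a distribution over instances that fit the envelope under which the expected regret is large.

\medskip\noindent\textit{The term $F$.} Let $m=\lfloor\log_2N\rfloor\ge\frac12\log N$. Sort the ranges as $\delta_{(1)}\ge\delta_{(2)}\ge\cdots$, padding with zeros. For $j\in[m]$, let $G_j$ contain the rounds whose rank is congruent to $j$ modulo $m$, and let $\nu_j=(\sum_{t\in G_j}\delta_t^2)^{1/2}$. Then
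$$\nu_j\ge\delta_{(j)}\qquad\text{and}\qquad\nu_j^2\ge\sum_{u\ge1}\delta_{(um)}^2\ge\frac1m\sum_{u>m}\delta_{(u)}^2\;.$$
Taking $H$ to be the rounds of rank at most $m$ shows that $F\le(1+\sqrt2)\sum_j\nu_j$.

Label each expert $i$ by a vector $z_i\in\{-1,1\}^m$, using every label. With independent uniform signs $\epsilon_t$, set $l_{i,t}=\lb_{i,t}=\delta_t(1+\epsilon_tz_{i,j})/2$ for $t\in G_j$. Any learner has expected loss $\frac12\sum_t\delta_t$. Khintchine's inequality with the optimal constant \citep{Szarek76} states that $\E|\sum_{t\in G_j}\epsilon_t\delta_t|\ge\nu_j/\sqrt2$. Hence
$$\E R_{A,T}=\frac12\sum_j\E\Big|\sum_{t\in G_j}\epsilon_t\delta_t\Big|\ge\frac F{2\sqrt2(1+\sqrt2)}\ge\frac F7\;.$$

\medskip\noindent\textit{The term $\rho$.} Assume $\theta=\rho/4>0$. Let $\bar a_t=\max_ja_{j,t}$, and use the deterministic lower bounds
$$\lb_{i,t}=(\bar a_t-a_{i,t})/2\;.$$
All $a_{i,t}$ lie between $\min_j\sigma_{j,t}$ and $\delta_t+\min_j\sigma_{j,t}$, so $d(\blb_t)\le\delta_t$. An expert whose slack has mean $a_{i,t}/2$ has expected loss $\bar a_t/2$.

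Suppose first that $a_{i,t}\ge\theta$ for some $(i,t)$. Let that slack be uniform on $\{0,a_{i,t}\}$, and let every other slack $s_{j,\tau}$ equal $a_{j,\tau}/2$. The expected regret is then $a_{i,t}/4\ge\rho/16$. From now on we assume that all $a_{i,t}<\theta$.

For each $i$, order the rounds by decreasing $\sigma_{i,t}$. Let $B_i$ be the shortest prefix with $\sum_{t\in B_i}a_{i,t}\ge\theta$, or $[T]$ if there is none. In both cases the sum is at most $2\theta$. Let $U_i=\sum_{t\notin B_i}a_{i,t}\sigma_{i,t}$. By \eqref{eq:rho} we have $4\theta\le2\theta+(\sum_iU_i)^{1/2}$, so $\sum_iU_i\ge4\theta^2$. Let $k$ minimize $U_k$, and let $J=\{i\ne k:U_i>0\}$. Since $N\ge2$,
$$U:=\sum_{i\in J}U_i\ge2\theta^2\;.$$
For $i\in J$ we choose gaps $g_{i,t}\ge0$ such that
\begin{equation}\label{eq:gaps}
\sum_tg_{i,t}=\theta\;,\qquad g_{i,t}\le a_{i,t}\;,\qquad g_{i,t}\le\frac\theta{U_i}a_{i,t}\sigma_{i,t}\;.
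\end{equation}
If $\sigma_{i,t}\le U_i/\theta$ for all $t\notin B_i$, we take $g_{i,t}=\theta a_{i,t}\sigma_{i,t}/U_i$ outside $B_i$ and zero on $B_i$. Otherwise, the ordering implies that $\sigma_{i,t}>U_i/\theta$ throughout $B_i$. In that case we take $g_{i,t}=\theta a_{i,t}/\sum_{\tau\in B_i}a_{i,\tau}$ on $B_i$ and zero elsewhere. The denominator is at least $\theta$ because $B_i\ne[T]$, so \eqref{eq:gaps} holds again. For $i\notin J$ we let $g_{i,t}=0$.

In environment $0$, the slacks are independent, and $s_{i,t}\in\{0,\sigma_{i,t}\}$ has mean $a_{i,t}/2+g_{i,t}/4$. Environment $i\in J$ differs only in that the slacks of expert $i$ have means $a_{i,t}/2-g_{i,t}/4$. Write $\Pr^{(i)}$ for the law of the learner's actions and observations in environment $i$, and $\E^{(i)}$ for expectation in that environment. Let
$$X_i=\sum_tg_{i,t}\Ind{I_t=i}\in[0,\theta]\;.$$
Comparing the learner with expert $k$ in environment $0$, and with expert $i$ in environment $i$, gives
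\begin{equation}\label{eq:two}
\E^{(0)}R_{A,T}\ge\frac14\sum_{i\in J}\E^{(0)}X_i\;,\qquad\E^{(i)}R_{A,T}\ge\frac14\big(\theta-\E^{(i)}X_i\big)\;.
\end{equation}
If $\sum_{i\in J}\E^{(0)}X_i\ge\theta/4$, the first bound is at least $\theta/16=\rho/64$. Otherwise, some $i\in J$ satisfies $\E^{(0)}X_i\le\theta U_i/(4U)\le\theta/4$.

The relative entropy between Bernoulli laws with means $x$ and $y$ is at most $(x-y)^2/(y(1-y))$. When $g_{i,t}>0$, the means of $s_{i,t}/\sigma_{i,t}$ in environments $0$ and $i$ satisfy $x-y=g_{i,t}/(2\sigma_{i,t})$ and $a_{i,t}/(4\sigma_{i,t})\le y\le1/2$. By \eqref{eq:gaps}, playing $i$ on round $t$ therefore contributes at most
$$\frac{2g_{i,t}^2}{a_{i,t}\sigma_{i,t}}\le\frac{2\theta}{U_i}\,g_{i,t}\;.$$
All other observations have the same law in both environments. The chain rule gives
$$\mathrm{KL}\big(\Pr^{(0)}\,\|\,\Pr^{(i)}\big)\le\frac{2\theta}{U_i}\,\E^{(0)}X_i\le\frac{\theta^2}{2U}\le\frac14\;.$$
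By Pinsker's inequality the total variation distance is below $1/2$, so $\E^{(i)}X_i\le3\theta/4$. The second bound in \eqref{eq:two} is then at least $\theta/16=\rho/64$.
\end{proof}

\section{Special Feedback Settings}\label{sec:special}
We begin with the scenario in which each loss is either revealed or hidden.

\begin{corollary}[variable subset feedback]\label{cor:subsets}
Let $S_1,\dots,S_T\subseteq[N]$ be known to the learner, and let $n_i=|\{t:i\notin S_t\}|$. If losses lie in $[0,1]$ and those of $S_t\cup\{I_t\}$ are revealed after round $t$, then the minimax regret is given by \eqref{eq:subsets}.
\end{corollary}
\begin{proof}
Take $\delta_t=1$ and $\sigma_{i,t}=\Ind{i\notin S_t}$, so that $a_{i,t}=\sigma_{i,t}$. The expression minimized in \eqref{eq:F} is concave in $|H|$, which gives $F=\min\{T,\sqrt{T\log N}\}$. If the maximum in \eqref{eq:rho} equals $h$, it is best to trim $\min\{h,n_i\}$ hidden entries of each expert $i$. This gives the second term of \eqref{eq:subsets}.

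With lower bounds of zero on hidden entries, every instance of the scenario fits the envelope, so Theorem~\ref{thm:upper} applies. Conversely, the construction for $F$ in Theorem~\ref{thm:lower} has losses in $\{0,1\}$ and works even under full information. The constructions for $\rho$ have losses in $[0,1]$, and those on revealed entries are deterministic. Hence both lower bounds hold in the scenario.
\end{proof}

Suppose that $m$ experts are hidden on each round. If they are always the same experts, then $\rho=\min\{T,\sqrt{mT}\}$. If all $N$ experts are hidden equally often, then $\rho=\min\{mT/N,\sqrt{mT}\}$. For $m=T$ and $N=T^2$, the two minimax regrets are $\Theta(T)$ and $\Theta(\sqrt{T\log T})$. These schedules differ only by relabeling the experts within each round. Consequently, no bound that is invariant under such relabeling, as \eqref{eq:GG} is, can be tight for all envelopes.

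Trimming ceases to matter once the total variance is large enough.

\begin{corollary}[long games]\label{cor:long}
Let $Q=\sum_{i,t}a_{i,t}\sigma_{i,t}$. If $\sqrt Q\ge N\max_{i,t}\sigma_{i,t}$, then $R^*(\delta,\sigma)=\Theta(F+\sqrt Q)$.
\end{corollary}
\begin{proof}
Taking $B=\emptyset$ gives $\rho\le\sqrt Q$. The optimal $B$ gives $Q\le N\rho\max_{i,t}\sigma_{i,t}+\rho^2\le\rho\sqrt Q+\rho^2$, and hence $\rho\ge\sqrt Q/2$.
\end{proof}

Even in this regime the slack term needs no logarithm, and $Q$ may be much smaller than $\sum_{i,t}\sigma_{i,t}^2$. For example, taking $\delta\equiv0$ shows that a bandit whose $i$th loss lies in $[0,\sigma_i]$ has minimax regret $\Theta((T\min_j\sigma_j\sum_i\sigma_i)^{1/2})$ for large $T$.

\section{Best Experts with an Unknown Envelope}\label{sec:unknown}
Call the slacks \textit{$(C,V)$-bounded} if there is a set $B\subseteq[N]\times[T]$ with
$$\max_i\sum_{t:(i,t)\in B}s_{i,t}\le C\qquad\text{and}\qquad\sum_{(i,t)\notin B}s_{i,t}^2\le V\;.$$
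Instances in $\cI(T,r)$ have $(r,r^2)$-bounded slacks. The learner does not know $B$, so it cannot compute the surcharges of Section~\ref{sec:known}.

\subsection{Adaptive Adversaries}
Wherever the trimmed slacks of expert $i$ lie, they cost a learner that plays $\bp_t$ at most $C\max_tp_{i,t}$. We therefore modify Exp3.LB by surcharging an expert each time its probability sets a new record. The parameter $\gamma$ equals $1$ in this subsection, and smaller values will be needed in the next.

\begin{algorithm}[ht]
\textbf{Parameters:} $\eta>0$, $\gamma\in(0,1]$.\\
Let $\tL_{i,0}=w_{i,0}=0$ for every $i$.\\
For each round $t=1,\dots,T$
\begin{enumerate}
\item Let $p_{i,t}=\exp(-\eta\tL_{i,t-1})/\sum_j\exp(-\eta\tL_{j,t-1})$.
\item Let $w_{i,t}=\max\{w_{i,t-1},p_{i,t}\}$ and $c_{i,t}=(w_{i,t}-w_{i,t-1})/(3\eta p_{i,t})$.
\item Draw $\chi_t\in\{0,1\}$ with mean $\gamma$. If $\chi_t=1$, draw $I_t$ from $\bp_t$.\\ Otherwise leave the choice of $I_t$ to another algorithm.
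\item Let $\hs_{i,t}=\chi_t\Ind{I_t=i}s_{i,t}/(\gamma p_{i,t})$, $\ \tl_{i,t}=\lb_{i,t}+\hs_{i,t}+c_{i,t}$, and $\tL_{i,t}=\tL_{i,t-1}+\tl_{i,t}$.
\end{enumerate}
\caption{Exp3.LB.R}
\end{algorithm}

Let $\Phi_t=-\frac1\eta\log(\frac1N\sum_i\exp(-\eta\tL_{i,t}))$ and $M=\sum_iw_{i,T}$. By step 2,
\begin{equation}\label{eq:revenue}
0\le c_{i,t}\le\frac1{3\eta}\;,\qquad\sum_t\bp_t\cdot\bc_t=\frac M{3\eta}\;.
\end{equation}

\begin{lemma}\label{lem:record}
Suppose that a possibly adaptive adversary always produces $(C,V)$-bounded slacks and lower bounds with $\sum_td(\blb_t)^2\le q$. Then
\begin{enumerate}
\item[(i)] $\E\Phi_T\le\min_k\E L_{k,T}+(2/\eta)\log N$.
\item[(ii)] $\E\sum_t\bp_t\cdot\bl_t\le\E\Phi_T+2\eta q+3\eta V/\gamma+\big(3C-\frac1{6\eta}\big)\E M$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Whenever $c_{k,t}>0$ we have $p_{k,t}=w_{k,t}$. Since $w_{k,1}=1/N$ and $w_{k,T}\le1$,
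$$3\eta\sum_tc_{k,t}=1+\sum_{t\ge2}\Big(1-\frac{w_{k,t-1}}{w_{k,t}}\Big)\le1+\log N\le3\log N\;.$$
The claim follows from $\Phi_T\le\tL_{k,T}+\eta^{-1}\log N$ and $\E_t\hs_{k,t}=s_{k,t}$.

(ii) Fix $t$ and omit it from the subscripts. Define $u_i$ by $\E_te^{-\eta\hs_i}=1-\eta u_i$, that is,
$$u_i=\frac{\gamma p_i}\eta\Big(1-\exp\Big(-\frac{\eta s_i}{\gamma p_i}\Big)\Big)\;.$$
Then $0\le u_i\le\min\{s_i,1/\eta\}$ and $s_i-u_i\le\eta s_i^2/(2\gamma p_i)$. Consequently, both $p_i(s_i-u_i)$ and $\eta p_iu_i^2$ are at most $\min\{p_is_i,\eta s_i^2/\gamma\}$.

Let $z_i=\lb_i+u_i+c_i\ge0$. We have $\E_te^{-\eta\tl_i}\le e^{-\eta z_i}\le1-\eta z_i+\eta^2z_i^2/2$. Using $-\log x\ge1-x$,
$$\E_t[\Phi_t-\Phi_{t-1}]\ge\sum_ip_i\Big(z_i-\frac\eta2z_i^2\Big)\ge\sum_ip_i\Big(z_i-\frac{3\eta}2(\lb_i^2+u_i^2+c_i^2)\Big)\;.$$
By \eqref{eq:revenue}, $\frac{3\eta}2c_i^2\le c_i/2$. Rearranging,
$$\bp_t\cdot\bl_t-\E_t[\Phi_t-\Phi_{t-1}]\le2\eta\,d(\blb_t)^2+3\sum_i\min\Big\{p_{i,t}s_{i,t},\frac{\eta s_{i,t}^2}\gamma\Big\}-\frac12\bp_t\cdot\bc_t\;.$$
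On each run of the game, bound the minimum by its first argument on $B$ and by its second argument elsewhere. The minima then sum to at most $CM+\eta V/\gamma$. Summing over $t$, using \eqref{eq:revenue} and $\Phi_0=0$, and taking expectations proves the claim.
\end{proof}

\begin{theorem}\label{thm:record}
Under the assumptions of Lemma~\ref{lem:record}, with $q+V>0$, let $\gamma=1$ and $1/\eta=\max\{18C,\sqrt{(q+V)/\log N}\}$. Then
$$\psR_{Exp3.LB.R,T}\le5\sqrt{(q+V)\log N}+36\,C\log N\;.$$
In particular, $\Pi_{ad}(N)=O(\log N)$.
\end{theorem}
\begin{proof}
The coefficient of $\E M$ in Lemma~\ref{lem:record} is not positive, so the pseudo-regret is at most $(2/\eta)\log N+3\eta(q+V)$. Substituting $\eta$ gives the bound. For $\cI(T,r)$, take $q=T$, $C=r$, and $V=r^2$.
\end{proof}

Setting $C=0$ recovers \eqref{eq:GG}.

\subsection{Oblivious Adversaries}
To save a factor of $\log\log N$, we run Exp3.LB.R with a learning rate larger than $1/r$ by that factor. Its surcharges no longer cover the trimmed slacks, so we let it play only a small fraction of the rounds and call it the \textit{scout}. Its estimates, perturbed once at random in the manner of \citet{KV05}, define a small \textit{window} of nearly leading experts. The other rounds are played by a \textit{tracker}, a fixed-share algorithm \citep{HW98,Auer02} that competes with sequences of experts passing through the windows. We will show that one such sequence gains enough to cover the excess loss of the scout.

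\begin{algorithm}[ht]
\textbf{Parameters:} $\eta,\mu,D>0$, $\gamma\in(0,1/2]$.\\
Draw independent exponential variables $Z_1,\dots,Z_N$ of mean $1$, and let $\bpi_1$ be uniform.\\
For each round $t=1,\dots,T$
\begin{enumerate}
\item Let $Y_{i,t}=\tL_{i,t-1}+\eta^{-1}\log Z_i$, $\ Y^*_t=\min_iY_{i,t}$, and $W_t=\{i:Y_{i,t}\le Y_t^*+D\}$.
\item Run round $t$ of Exp3.LB.R with parameters $\eta,\gamma$. If $\chi_t=0$, draw $I_t$ from $\bpi_t$.
\item Let $y_{i,t}=(1-\chi_t)\Ind{I_t=i}\,l_{i,t}/\pi_{i,t}$ for $i\in W_t$, and $y_{i,t}=1-\chi_t$ for $i\notin W_t$.
\item Let
$$\pi_{i,t+1}=\Big(1-\frac1T\Big)\frac{\pi_{i,t}e^{-\mu y_{i,t}}}{\sum_j\pi_{j,t}e^{-\mu y_{j,t}}}+\frac1{NT}\;.$$
\end{enumerate}
\caption{Exp3.LB.W}
\end{algorithm}

We define $Y_{i,t}$ and $Y_t^*$ for $t=T+1$ as well. Let $\kappa=e^{\eta D}$, and let $\cS$ denote the whole history of the scout, namely, all the coins $\chi_t$ and the experts drawn when $\chi_t=1$. For a fixed instance, $\cS$ determines all $\bp_t$, $\bc_t$, and $\tbl_t$, and is independent of $Z_1,\dots,Z_N$. This independence is the reason we need an oblivious adversary.

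\begin{lemma}\label{lem:window}
For a fixed instance, the following hold.
\begin{enumerate}
\item[(i)] $\Pr(i\in W_t\mid\cS)\le\kappa p_{i,t}$ and $\Pr(W_t=\{i\}\mid\cS)\ge p_{i,t}/\kappa$.
\item[(ii)] $\E[Y^*_{T+1}-Y^*_1\mid\cS]=\Phi_T$.
\item[(iii)] There are a partition of $[T]$ into $n$ intervals and a sequence of experts $j_1,\dots,j_T$, constant on each interval, with the following properties. They are determined by $\cS$ and $Z_1,\dots,Z_N$, we have $j_t\in W_t$ on all but at most $n$ rounds, and
$$\sum_t\tl_{j_t,t}\le Y^*_{T+1}-Y^*_1-(n-1)D\;.$$
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Given $\cS$, the variables $e^{\eta Y_{i,t}}$, $i\in[N]$, are independent and exponential. Their rates $\exp(-\eta\tL_{i,t-1})$ are proportional to $p_{i,t}$. Thus, for $\alpha>0$,
$$\Pr\Big(e^{\eta Y_{i,t}}\le\alpha\min_{j\ne i}e^{\eta Y_{j,t}}\ \Big|\ \cS\Big)=\frac{\alpha p_{i,t}}{\alpha p_{i,t}+1-p_{i,t}}\;.$$
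Take $\alpha=\kappa$ and $\alpha=1/\kappa$, noting that ties have probability zero.

(ii) Given $\cS$, the variable $e^{\eta Y_t^*}$ is exponential with rate $Ne^{-\eta\Phi_{t-1}}$. Hence $\E[Y_t^*\mid\cS]-\Phi_{t-1}$ does not depend on $t$.

(iii) We work backwards, starting from $t'=T+1$. Let $j$ attain $Y^*_{t'}$. Let $t<t'$ be the last round with $j\notin W_t$, or $t=1$ if there is none. Assign $j$ to the interval $\{t,\dots,t'-1\}$. It lies in the window on all these rounds except possibly the first, and its estimated loss on them is
$$Y_{j,t'}-Y_{j,t}\le Y^*_{t'}-Y^*_t-D\,\Ind{t>1}\;.$$
If $t>1$, repeat with $t'=t$. Summing over the intervals proves the claim.
\end{proof}

\begin{theorem}\label{thm:window}
For $N\ge3$, $T\ge1$, and $r\ge\sqrt{T\log N}$, there is a learner whose expected regret on every instance in $\cI(T,r)$ is $O(r\log N/\log\log N)$, with a universal constant.
\end{theorem}
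\begin{proof}
Let $b=\frac1{30}\log\log N$. If $b<1$, Theorem~\ref{thm:record} suffices. If $T>N^2$, then $r\ge N$ and $\sum_{i,t}s_{i,t}^2\le Nr+r^2\le2r^2$, so Theorem~\ref{thm:record} with $C=0$ gives $O(r\sqrt{\log N})$. In the remaining case we run Exp3.LB.W with
$$\eta=\frac br\;,\qquad D=10r\;,\qquad\gamma=\frac1{18b\kappa}\;,\qquad\mu=\frac{\log(eNT)}r\;,$$
where $\kappa=e^{10b}=(\log N)^{1/3}$. Note that $1\le T\le r^2$ and $1/\eta\le r$. Fix an instance and a set $B$ showing that its slacks are $(r,r^2)$-bounded. Let $n$ and $j_1,\dots,j_T$ be as in Lemma~\ref{lem:window}.

We first compare the tracker with this sequence. Let $l'_{i,t}=l_{i,t}$ for $i\in W_t$ and $l'_{i,t}=1$ otherwise, so that $l'_{i,t}\ge l_{i,t}$. Condition on $\cS$ and $Z_1,\dots,Z_N$, which fixes the coins, the windows, and the sequence. Given also the tracker's earlier draws, $y_{i,t}$ has mean $(1-\chi_t)l'_{i,t}$, and $\sum_i\pi_{i,t}y_{i,t}^2$ has mean at most $|W_t|+1\le2|W_t|$. Lemma~\ref{lem:window}(i) gives $\E|W_t|\le\kappa$. By Lemma~\ref{lem:share},
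\begin{equation}\label{eq:tracker}
\E\sum_t(1-\chi_t)l_{I_t,t}\le\E\sum_t(1-\chi_t)l'_{j_t,t}+r\,\E n+\mu\kappa T\;.
\end{equation}

Next we relate the loss of the sequence to its estimated loss. Define
$$\xi_{i,t}=\Ind{i\in W_t}\Big((1-\gamma)(s_{i,t}-\hs_{i,t})\Ind{(i,t)\notin B}+(\gamma-\chi_t)l_{i,t}\Big)\;.$$
For every $i$ and $t$,
\begin{equation}\label{eq:five}
(1-\chi_t)l'_{i,t}\le(1-\gamma)(\tl_{i,t}-c_{i,t})+s_{i,t}\Ind{(i,t)\in B}+\Ind{i\notin W_t}+\xi_{i,t}\;.
\end{equation}
For $i\in W_t$ this follows from $l_{i,t}=\tl_{i,t}-c_{i,t}+s_{i,t}-\hs_{i,t}$ and $\hs_{i,t}\ge0$. For $i\notin W_t$ it follows from $\tl_{i,t}\ge c_{i,t}$. We sum \eqref{eq:five} along $i=j_t$ and bound its terms in turn.

\begin{itemize}
\item By parts (ii) and (iii) of Lemma~\ref{lem:window}, and since $(1-\gamma)D\ge5r$,
$$(1-\gamma)\E\sum_t\tl_{j_t,t}\le(1-\gamma)\E\Phi_T+5r-5r\,\E n\;.$$

\item If $W_t=\{i\}$ and $j_t\in W_t$, then $j_t=i$. By \eqref{eq:revenue}, it follows that
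$$\sum_tc_{j_t,t}\ge\sum_{i,t}c_{i,t}\Ind{W_t=\{i\}}-\frac n{3\eta}\;.$$
By Lemma~\ref{lem:window}(i) and \eqref{eq:revenue}, the double sum has expectation at least $\E M/(3\eta\kappa)$. Hence
$$-(1-\gamma)\E\sum_tc_{j_t,t}\le-\frac{\E M}{6\eta\kappa}+r\,\E n\;.$$

\item The slacks in $B$ contribute at most $r$ on each interval, and there are at most $n$ rounds with $j_t\notin W_t$. Together these two terms contribute at most $2r\,\E n$.

\item For each $i$, the variables $\xi_{i,t}$ are martingale differences for the filtration generated by $Z_1,\dots,Z_N$ and the scout's history up to round $t$. Their conditional second moments are at most
$$\Ind{i\in W_t}\left(\frac{2s_{i,t}^2\Ind{(i,t)\notin B}}{\gamma p_{i,t}}+2\gamma\right).$$
By Lemma~\ref{lem:window}(i), $\sum_{i,t}\E\xi_{i,t}^2\le2\kappa r^2/\gamma+2\gamma\kappa T\le4\kappa r^2/\gamma$. Applying Lemma~\ref{lem:intervals} to each expert $i$ with the set $\{t:j_t=i\}$, and summing over $i$, we get
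$$\E\sum_t\xi_{j_t,t}\le r\,\E n+\frac{2\kappa r}\gamma\;.$$
\end{itemize}
When these four bounds are substituted into \eqref{eq:tracker}, the multiples of $\E n$ cancel, leaving
$$\E\sum_t(1-\chi_t)l_{I_t,t}\le(1-\gamma)\E\Phi_T-\frac{\E M}{6\eta\kappa}+5r+\frac{2\kappa r}\gamma+\mu\kappa T\;.$$
For the rounds played by the scout, Lemma~\ref{lem:record}(ii) with $q=T\le r^2$ gives
$$\E\sum_t\chi_tl_{I_t,t}=\gamma\,\E\sum_t\bp_t\cdot\bl_t\le\gamma\,\E\Phi_T+5\eta r^2+3\gamma r\,\E M\;.$$
We chose $\gamma$ so that $3\gamma r=1/(6\eta\kappa)$. Adding the last two bounds therefore eliminates $\E M$. Since $T\le N^2$, we also have $\mu T\le4T\log N/r\le4r$. Lemma~\ref{lem:record}(i) now yields
$$\E R_{Exp3.LB.W,T}\le r\left(\frac{2\log N}b+36b\kappa^2+4\kappa+5b+5\right).$$
The first term in parentheses equals $60\log N/\log\log N$, and the others are $O((\log N)^{2/3}\log\log N)$.
\end{proof}

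\section{Lower Bounds for an Unknown Envelope}\label{sec:price}
Both upper bounds of the previous section are tight. The constructions proceed in phases. In each phase, most or about half of the remaining experts use up their slack, and the lower bounds expose them only when the phase is over. The survivors have used no slack, so the adversary can repeat the maneuver with them.

\begin{theorem}\label{thm:price}
As $N\to\infty$,
\begin{enumerate}
\item[(i)] $\Pi(N)=\Omega(\log N/\log\log N)$.
\item[(ii)] $\Pi_{ad}(N)=\Omega(\log N)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $N$ be large and $K=\lceil\log^2N\rceil$. Both games have $P\le\log N$ phases of $K$ rounds each, so $T=KP$ and $r=K$ satisfy $r\ge\sqrt{T\log N}$. Each expert will have non-zero slack in at most one phase. Trimming all entries then shows that $\rho(s)\le r$.

(i) Let $P=\lfloor\log N/\log K\rfloor$. Label each expert $i$ by a string $z_i\in[K]^P$, using every label, and draw a uniform string $z^*\in[K]^P$. An expert is \textit{live} in phase $j$ if its label agrees with $z^*$ in the first $j-1$ positions. During phase $j$, live experts have $\lb_{i,t}=0$ and $l_{i,t}=\Ind{z_{i,j}\ne z_j^*}$. All other experts have $\lb_{i,t}=l_{i,t}=1$. An expert labeled $z^*$ has total loss zero.

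Condition on $z^*_1,\dots,z^*_{j-1}$ and on the learner's internal randomness. The lower bounds in phase $j$ are then fixed, and so is the sequence of experts the learner plays for as long as it incurs losses of $1$. The symbol $z_j^*$ is still uniform. The probability of a zero loss within the first $m$ rounds of the phase is thus at most $m/K$. The expected loss in the phase is at least $\sum_{m=1}^K(1-m/K)\ge K/4$, so the expected regret is at least $Pr/4$.

(ii) Let $P=\lfloor\frac12\log_2N\rfloor$, and draw independent uniform bits $z_{i,j}$ for $i\in[N]$ and $j\in[P]$. Expert $i$ is now \textit{live} on a round of phase $j$ if $z_{i,1}=\dots=z_{i,j-1}=0$ and it was not played on any earlier round. Live experts have $\lb_{i,t}=0$ and $l_{i,t}=z_{i,j}$. All other experts have $\lb_{i,t}=l_{i,t}=1$. Each value of the bits defines an adaptive adversary.

The current bit of a live expert has not affected any earlier feedback. Averaged over the bits, the learner's expected loss is therefore at least $T/2$.

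Let $N_0$ be the number of experts whose bits are all zero. It is binomial with mean at least $\sqrt N$, so Chebyshev's inequality gives $\Pr(N_0<\sqrt N/2)\le4/\sqrt N$. These experts incur losses only after being played, and at most $T$ experts are ever played. Their total losses thus sum to at most $T^2$. Given the bits, if $N_0>0$, one of them has expected loss at most $T^2/N_0$. The pseudo-regret, averaged over the bits, is consequently at least
$$\frac T2-\frac{2T^2}{\sqrt N}-\frac{4T}{\sqrt N}=\frac{Pr}2-o(1)\;.$$
Some value of the bits attains this average.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For a known envelope, the minimax regret under lower-bounded loss feedback is, up to constants, a full-information term plus a trimmed norm of the slack caps. For losses and lower bounds in $[0,1]$, a learner that knows only a bound on the trimmed norm loses a worst-case factor of order $\log N/\log\log N$, or of order $\log N$ if the adversary is adaptive.

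The learner of Theorem~\ref{thm:window} is tuned using $r$, just as Exp3.LB is tuned using a bound on the sums in \eqref{eq:GG}. We have not shown that the same factor is attainable without this knowledge. Our price is also a worst case over $T$ and $r$, and we leave open the exact order of the minimax regret of $\cI(T,r)$ for each pair separately.

\appendix
\section*{Appendix A. Additional Claims}
The following lemmas are versions of standard facts about regularized leaders, fixed share \citep{HW98}, and gradient descent against a moving comparator \citep{Zink03}. We prove them in the forms used above.

\begin{lemma}\label{lem:ftrl}
Let $\psi(\bp)=\sum_i\psi_i(p_i)$, where each $\psi_i$ is continuous on $[0,1]$, $\psi_i'(0+)=-\infty$, and $\psi_i''$ is positive and non-increasing on $(0,1]$. Let $\by_t\ge0$, let $\bx_t=\sum_{\tau\le t}(\by_\tau+\bc_\tau)$, and let $\bp_t$ minimize $\bp\cdot(\bx_{t-1}+\bc_t)+\psi(\bp)$ over $\Delta_N$. Then for every $k$,
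$$\sum_t(\bp_t-\mathbf e_k)\cdot(\by_t+\bc_t)\le\psi(\mathbf e_k)-\min_{\Delta_N}\psi+\sum_{i,t}\frac{y_{i,t}^2}{2\psi_i''(p_{i,t})}\;.$$
\end{lemma}
\begin{proof}
Let $\Psi(\bx)=\min_{\bp\in\Delta_N}\{\bp\cdot\bx+\psi(\bp)\}$. Using $\bp_t$ as a candidate in $\Psi(\bx_{t-1})$ gives
$$\Psi(\bx_{t-1}+\bc_t)-\Psi(\bx_{t-1})\ge\bp_t\cdot\bc_t\;.$$
Let $\bp'$ attain $\Psi(\bx_t)$. All coordinates of $\bp_t$ are positive, so first-order optimality gives
$$\Psi(\bx_t)-\Psi(\bx_{t-1}+\bc_t)=\bp_t\cdot\by_t+\sum_i\Big((p_i'-p_{i,t})\big(y_{i,t}-\psi_i'(p_{i,t})\big)+\psi_i(p_i')-\psi_i(p_{i,t})\Big)\;.$$
If $p_i'\ge p_{i,t}$, the $i$th summand is non-negative by convexity. Otherwise, with $h=p_{i,t}-p_i'$, it is at least $-hy_{i,t}+\frac12\psi_i''(p_{i,t})h^2\ge-y_{i,t}^2/(2\psi_i''(p_{i,t}))$. Sum both displays over $t$, and use $\Psi(\mathbf 0)=\min\psi$ and $\Psi(\bx_T)\le x_{k,T}+\psi(\mathbf e_k)$.
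\end{proof}

\begin{lemma}\label{lem:share}
Let $\by_t\ge0$, let $\bpi_1$ be uniform, and let $\bpi_t$ evolve as in step 4 of Exp3.LB.W. For every sequence of experts $j_1,\dots,j_T$ with at most $n-1$ changes,
$$\sum_t\bpi_t\cdot\by_t\le\sum_ty_{j_t,t}+\frac{n\log(eNT)}\mu+\frac\mu2\sum_{i,t}\pi_{i,t}y_{i,t}^2\;.$$
\end{lemma}
\begin{proof}
Let $m_t=\sum_i\pi_{i,t}e^{-\mu y_{i,t}}$ and $f_t=\pi_{j_t,t}e^{-\mu y_{j_t,t}}/m_t\le1$. If $j_{t+1}=j_t$, then $\pi_{j_{t+1},t+1}\ge(1-1/T)f_t$. In any case $\pi_{j_{t+1},t+1}\ge f_t/(NT)$. Since $(1-1/T)^{T-1}\ge1/e$, multiplying these inequalities gives
$$1\ge f_T\ge(eNT)^{-n}\prod_t\frac{e^{-\mu y_{j_t,t}}}{m_t}\;.$$
Take logarithms and use $-\log m_t\ge1-m_t\ge\mu\,\bpi_t\cdot\by_t-\frac{\mu^2}2\sum_i\pi_{i,t}y_{i,t}^2$.
\end{proof}

\begin{lemma}\label{lem:intervals}
Let $\xi_1,\dots,\xi_T$ be square-integrable martingale differences, and let $S\subseteq[T]$ be a union of $n$ intervals, where $S$ and $n$ may depend on the entire outcome. Then for every $r>0$,
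$$\E\sum_{t\in S}\xi_t\le r\,\E n+\frac1{2r}\sum_t\E\xi_t^2\;.$$
\end{lemma}
\begin{proof}
Let $u_t=\Ind{t\in S}$, with $u_0=0$. Let $\beta_1=0$, and let $\beta_{t+1}$ be the projection of $\beta_t+\xi_t/r$ onto $[0,1]$. Projection does not increase the distance to $u_t$, so
$$(u_t-\beta_t)\xi_t\le\frac r2\Big((\beta_t-u_t)^2-(\beta_{t+1}-u_t)^2\Big)+\frac{\xi_t^2}{2r}\;.$$
The differences in parentheses sum to at most $\sum_t((\beta_t-u_t)^2-(\beta_t-u_{t-1})^2)$. This is at most $2n$, because $u_t$ changes at most $2n$ times and each change contributes at most $1$. Finally, $\E\beta_t\xi_t=0$, since $\beta_t$ depends only on $\xi_1,\dots,\xi_{t-1}$.
\end{proof}

\end{document}
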